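\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\ZI}{{\mathbb Z}[\imath]}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title[The Arithmetic Cost of Decimation]{The Arithmetic Cost of Decimation for Band-Pass Sigma-Delta Quantization on Finite Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Decimation compresses $m$ samples of an $r$-th order $\Sigma\Delta$ quantizer to $O(\log m)$ bits and keeps the error $O(m^{-r})$. We ask what this costs when a unitarily generated frame for $\CC^k$ and its complex quantizer are moved to a carrier $\beta$ on the unit circle. For frames with distinct eigenvalues and a cyclic base vector, we construct integer decimation filters that use $2k(r+\tau+\varepsilon)\log_2m+O(1)$ bits. Conversely, every additive encoder, with any decoder, needs $2k(r+\tau-\varepsilon)\log_2m$ bits if it is to reach this accuracy on all streams obeying a sufficiently large stability bound, depending on $\varepsilon$, over an alphabet that does not overload. The number $\tau$ is $0$ if $\beta^4=1$ and $1$ if $\beta$ is not a root of unity. At the other roots of unity it lies strictly in between and is given by an explicit algebraic system. For instance, $\tau=\cos\frac{\pi}{r+2}$ when $\beta$ has order $3$, $6$, $8$, or $12$.
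\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
An $r$-th order $\Sigma\Delta$ quantizer replaces the samples $y\in\CC^m$ of a signal $x\in\CC^k$ by a vector $q$ with entries in a finite grid, in such a way that
\[
y-q=\Delta^ru.
\]
Here $\Delta$ is the backward difference and $u$ is bounded. For suitable frames, $x$ can be recovered from $q$ with error $O(m^{-r})$. Storing $q$ takes a number of bits proportional to $m$, although $2kr\log_2m+O(1)$ bits describe a point of the unit ball to the same accuracy.

\emph{Decimation} removes most of this waste by keeping only a few weighted sums of the entries of $q$. It was analyzed for bandlimited functions by Daubechies and Saab \cite{DS}, and for unitarily generated frames by Lin \cite{Lin1,Lin2}. Lin's analysis in \cite{Lin1} has three ingredients: block sums map the frame to a smaller frame, they preserve the difference structure of the noise, and they take few values on the grid. The eigenvalues of the generator are assumed to lie in a band around zero.

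Suppose that the band is centered elsewhere. The samples then oscillate like $\beta^n$ for a \emph{carrier} $\beta$ with $|\beta|=1$, and the matching quantizer is the \emph{band-pass} scheme, in which $u_n-u_{n-1}$ is replaced by $u_n-\beta u_{n-1}$. Multiplication by $\bar\beta^n$ restores the low-pass equations, so the first two ingredients survive. The third does not, because the grid is not invariant under rotation. If $\beta$ is transcendental, the block sum $\sum_n\bar\beta^nq_n$ determines every $q_n$ in the block, and nothing has been compressed.

One can of course use other weights. This leads to the question of this paper: \emph{how many bits does the best decimation need at a given carrier?}

\subsection{Outline and Results}
The answer is $2k(r+\tau)\log_2m$ to leading order, where the \emph{excess} $\tau=\tau_r(\beta)$ depends on the arithmetic of $\beta$. With $d=[\QQ(\imath,\beta):\QQ(\imath)]$, some of its values are as follows.
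\[
\begin{array}{l|c}
\text{carrier}&\tau_r(\beta)\\ \hline
\beta\in\{\pm1,\pm\imath\}&0\\
\text{root of unity of order }3,6,8,\text{ or }12&\cos\big(\pi/(r+2)\big)\\
\text{any root of unity, when }r=1&1-1/d\\
\text{not a root of unity}&1
\end{array}
\]
Theorem \ref{upper} attains this count, up to an arbitrarily small $\varepsilon$ in $\tau$, for unitarily generated frames with distinct eigenvalues and a cyclic base vector. It uses one filter with Gaussian integer coefficients, sub-sampled $k$ times. Theorem \ref{lower} gives the matching lower bound for every encoder that is a group homomorphism, followed by any decoder. It assumes that the accuracy $m^{-r+o(1)}$ holds for all streams with $\|u\|_\infty$ below a sufficiently large constant, which depends on $\varepsilon$, and that the alphabet is long enough to contain these streams. In this model, decimation reaches the metric entropy to leading order at exactly four carriers.

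Section \ref{prelim} describes the model and earlier work, and Section \ref{results} states the theorems. Section \ref{paths} contains a construction in cyclotomic integers that is used for both bounds. Theorem \ref{upper} is proven in Section \ref{sec_upper}, and Theorem \ref{lower} in Sections \ref{sec_sparse} and \ref{sec_lower}. Appendix \ref{app} treats the system that defines $\tau$.

\section{Preliminaries on Band-Pass Frame Quantization}\label{prelim}

\subsection{Band-Pass $\Sigma\Delta$ Quantization on Finite Frames}
Vectors in $\CC^m$ are indexed by $0,\dots,m-1$ and are taken to vanish at negative indices. Let $(Zy)_n=y_{n-1}$. For $|\beta|=1$ and $r\in\NN$, put
\[
\Delta=I-Z,\qquad\Delta_\beta=I-\beta Z,\qquad H=\Delta_\beta^r.
\]
The operator $\Delta_\beta^{-1}$ has norm $m$ on $\ell^1$ and on $\ell^\infty$. The alphabet of gap $\delta$ and length $2L$ is
\[
\mathscr A=\mathscr A_0+\imath\mathscr A_0,\qquad\mathscr A_0=\{(j+\tfrac12)\delta:j\in\ZZ,\ -L\le j<L\}.
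\]

\begin{definition}[Stable Pairs]
Let $\Phi\in\CC^{m\times k}$ have rows of norm at most $1$, and let $U\ge1$. A pair $(x,q)\in\CC^k\times\mathscr A^m$ is \emph{$U$-stable} if $\|x\|_2\le1$ and
\begin{equation}\label{scheme}
\Phi x-q=Hu,\qquad\|u\|_\infty\le U\delta.
\end{equation}
The alphabet \emph{does not overload} if $L\ge\delta^{-1}+2^rU$.
\end{definition}

Suppose the alphabet does not overload. If $q$ has entries in the infinite grid $\delta(\ZI+\frac{1+\imath}2)$ and satisfies \eqref{scheme} with $\|x\|_2\le1$, then $\|q\|_\infty\le L\delta$, so $q\in\mathscr A^m$ automatically. In particular the greedy rule, which chooses each $q_n$ to minimize $|u_n|$, gives a $1$-stable pair for every $x$ in the unit ball. The same $q$ is $2$-stable for all points of the ball within $\delta m^{-r}$ of $x$. Thus $m^{-r}$ is the best order of accuracy that stability alone can guarantee.

\subsection{Additive Encoders}
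\begin{definition}
An \emph{additive encoder} is a homomorphism $V$ from $(\frac\delta2\ZI)^m$ to an abelian group $G$. A \emph{decoder} is any map $\mathcal D:G\to\CC^k$. If $(x,q)$ is $U$-stable, we call $Vq$ a \emph{code of $x$}. The error and the number of bits are
\[
\mathscr E=\sup\|x-\mathcal D(Vq)\|_2,\qquad\mathscr R=\log_2\#\{Vq\},
\]
where $(x,q)$ ranges over the $U$-stable pairs.
\end{definition}

Every complex matrix with $m$ columns is an additive encoder. This includes the operators of \cite{Lin1,Lin2}, each realization of the random encoders of \cite{IS}, and the matrix $V$ of any $V$-dual \cite{CG}. Accumulators with wrap-around arithmetic \cite{Hog} are also included. Since $\mathscr R$ counts only the codes that occur, lossless fixed-length recoding of $Vq$ cannot reduce it.

\subsection{Perspective and Prior Works}

\subsubsection{Decimation}
Candy \cite{Can} studied decimation under a random noise model, and the deterministic analysis is due to Daubechies and Saab \cite{DS}. For finite frames, Iwen and Saab \cite{IS} obtained exponential error decay in the number of bits by sub-sampling $\Delta^{-1}q$ at random, and by applying a Bernoulli matrix to $\Delta^{-r}q$. Alternative decimation \cite{Lin1} stores $\eta\ge k$ complex sums and gives $\mathscr E=O(2^{-\mathscr R/(2\eta)})$ for $r\le2$. Adapted decimation \cite{Lin2} gives this bound for every $r$, with $\eta$ at least $3rk$. All of these results concern $\beta=1$. At that carrier our construction is elementary: it sub-samples the integrated stream, as in \cite{IS}. To our knowledge, the only lower bound previously available in this setting is the covering bound.

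\subsubsection{Band-Pass Converters}
Band-pass modulators and their complex versions are standard in engineering \cite{SS,JMS}. It is common practice to place the carrier at a quarter of the sampling rate, so that demodulation only multiplies by $\pm1$ and $\pm\imath$. Our theorems show that, in the model above, this choice also saves a fixed proportion of the stored bits.

\subsubsection{Methods}
Several tools below are classical. Lemma \ref{round} is the basic covering property of cut-and-project sets \cite{Mey}. Lemma \ref{trunc} uses the Calder\'on--Zygmund decomposition with vanishing moments \cite[Chapter III]{Ste}. The pigeonhole argument for polynomials with coefficients $0,\pm1$ goes back to Bloch and P\'olya \cite{BP}. The subadditivity argument in Section \ref{sec_lower} comes from the work of Erd\H os and Heilbronn \cite{EH} and Olson \cite{Ols} on subset sums.

\subsection{Notation}
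\begin{itemize}
\item $\one_n$: the unit impulse at the index $n$.
\item $h*y$: the causal convolution, $(h*y)_n=\sum_{j=0}^nh_jy_{n-j}$. It commutes with $Z$ and $H$.
\item $\log$, $\ln$: the binary and natural logarithms.
\item $\varphi$: Euler's function.
\item $\lesssim$, $\asymp$, $O(\cdot)$: estimates whose constants may depend on fixed data, such as $r,\beta,\varepsilon$, but not on $m$ or on the scale parameters $A,C,N,\mu$ of Section \ref{paths}.
\end{itemize}

\section{Main Results}\label{results}

\subsection{The Excess of a Carrier}
For $p>0$, consider the following equations in positive unknowns $e_0,\dots,e_{r-1}$ and $g_0,\dots,g_{r-1}$:
\begin{align}
e_0&=1,&e_{j+1}&=e_j+1+\frac{e_j}{pg_j}&&(0\le j\le r-2),\label{sys_e}\\
g_{r-1}&=1,&g_{j-1}&=g_j+1+\frac{pg_j}{e_j}&&(1\le j\le r-1).\label{sys_g}
\end{align}

\begin{lemma}\label{system}
The system \eqref{sys_e}--\eqref{sys_g} has exactly one positive solution $(e^*(p),g^*(p))$. It satisfies
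\begin{equation}\label{symmetry}
e^*_{r-1}(1/p)=g_0^*(p),
\end{equation}
and $g_0^*(1)/(1+g_0^*(1))=\cos\frac\pi{r+2}$.
\end{lemma}

The proof is in Appendix \ref{app}.

\begin{definition}[Excess]
Set $\tau_r(\beta)=0$ if $\beta^4=1$, and $\tau_r(\beta)=1$ if $\beta$ is not a root of unity. Otherwise $d=[\QQ(\imath,\beta):\QQ(\imath)]\ge2$, and we set
\[
\tau_r(\beta)=\frac{p\,g_0^*(p)}{1+p\,g_0^*(p)},\qquad p=d-1.
\]
\end{definition}

If $\beta$ has order $n$, then $d=\varphi(\operatorname{lcm}(4,n))/2$, and $d=2$ exactly for $n=3,6,8,12$. Also $g_0^*=1$ when $r=1$. This gives the table in the introduction.

\subsection{Main Theorems}
Let $\Omega\in\CC^{k\times k}$ be Hermitian and let $\phi_0$ be a unit vector. The \emph{unitarily generated frame (UGF) at the carrier $\beta$} consists of the vectors $\bar\beta^ne^{2\pi\imath n\Omega/m}\phi_0$, $0\le n<m$. Its analysis operator is
\[
(\Phi x)_n=\beta^nf_x(n/m),\qquad f_x(t)=\langle x,e^{2\pi\imath t\Omega}\phi_0\rangle.
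\]
For $\beta=e^{2\pi\imath\theta}$, this is the UGF with generator $\Omega-m\theta I$.

\begin{theorem}[Decimation at an Arbitrary Carrier]\label{upper}
Fix $r$, $\beta$, and $\varepsilon>0$, and let $\tau=\tau_r(\beta)$. Suppose that
\begin{itemize}
\item the eigenvalues of $\Omega$ are distinct, and
\item $\phi_0$ is not orthogonal to any eigenvector of $\Omega$.
\end{itemize}
There are constants $\vartheta\in(0,1/k)$ and $C_0$, depending only on $r,\Omega,\phi_0$, with the following property. For all large $m$ there is a filter $h\in\ZI^m$ for which the operator
\[
Vq=\big((h*q)_{l\rho}\big)_{l=1}^k,\qquad\rho=\lfloor\vartheta m\rfloor,
\]
satisfies the statements below.
\begin{itemize}
\item[(a)] {\bf Signal reconstruction:} $V\Phi\in\CC^{k\times k}$ is invertible.
\item[(b)] {\bf Error estimate:} Whenever $\Phi x-q=Hu$,
\[
\|x-(V\Phi)^{-1}Vq\|_2\le C_0\|u\|_\infty m^{-r}.
\]
\item[(c)] {\bf Data storage:} The vectors $Vq$, $q\in\mathscr A^m$, take at most $(13Lm^{r+\tau+\varepsilon})^{2k}$ values. Hence
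\[
\mathscr R\le2k(r+\tau+\varepsilon)\log m+2k\log(13L).
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Optimality among Additive Encoders]\label{lower}
Fix $k$, $r$, $\beta$, and $\varepsilon>0$, and let $\tau=\tau_r(\beta)$. There is $U_0=U_0(k,r,\beta,\varepsilon)$ with the following property. Fix $U\ge U_0$ and an alphabet that does not overload. For each $m$, take
\begin{itemize}
\item any $\Phi\in\CC^{m\times k}$ with rows of norm at most $1$, and
\item any additive encoder and any decoder.
\end{itemize}
If the error on the $U$-stable pairs satisfies $\mathscr E\le m^{-r+o(1)}$, then for all large $m$,
\[
\mathscr R\ge2k(r+\tau-\varepsilon)\log m.
\]
\end{theorem}

\begin{remark}
Up to $\varepsilon$, the best decimation of full accuracy therefore has error
\[
2^{-\frac{r}{r+\tau}\cdot\frac{\mathscr R}{2k}}.
\]
For $r=2$, the cost per real dimension is $2\log m$ bits at $\beta=\imath$, it is $(2+1/\sqrt2)\log m$ at $\beta=e^{\pi\imath/4}$, and it is $3\log m$ at $\beta=(3+4\imath)/5$.
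\end{remark}

\begin{remark}[Scope of the Lower Bound]
Additivity is essential: an encoder that reconstructs $x$ and then rounds it needs only $2kr\log m+O(1)$ bits. Theorem \ref{lower} bounds the size of any sum that is accumulated before such a step. The encoder must serve all $U$-stable pairs, as those of \cite{DS,IS,Lin1,Lin2} do. We make no claim about encoders tailored to a single quantization rule, about one-bit alphabets, or about encoders that give up a power of $m$ in accuracy.
\end{remark}

\section{Paths in Cyclotomic Integers}\label{paths}

In this section $\beta$ is a root of unity with $d\ge2$. Let $\OO$ be the ring of integers of $\QQ(\imath,\beta)$ and let $\Gamma$ be the Galois group over $\QQ(\imath)$. The $d$ elements of $\Gamma$ represent all the complex places, so $\alpha\mapsto(\alpha^\sigma)_{\sigma\in\Gamma}$ identifies $\OO$ with a lattice in $\CC^\Gamma$. The trace $\sum_\sigma\alpha^\sigma$ lies in $\ZI$.

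Fix a partition $\Gamma=X\cup Y$ into nonempty sets, and let $p=|X|/|Y|$. For $\xi\in\CC^\Gamma$, let $|\xi|_X$ and $|\xi|_Y$ be the largest moduli of the coordinates in $X$ and in $Y$. We shall construct sequences in $\OO$ that are smooth in the $X$ coordinates and small in the $Y$ coordinates. The choice $X=\{\mathrm{id}\}$ will give the filter, and $Y=\{\mathrm{id}\}$ will give the lower bound. The two results match because of \eqref{symmetry}.

\begin{lemma}\label{round}
For every $A>0$ and $\xi\in\CC^\Gamma$, there is $\alpha\in\OO$ with $|\alpha-\xi|_X\lesssim A$ and $|\alpha-\xi|_Y\lesssim A^{-p}$.
\end{lemma}
\begin{proof}
Since $A^{|X|}A^{-p|Y|}=1$, Dirichlet's unit theorem gives a unit $\lambda$ with $|\lambda^\sigma|\asymp A$ on $X$ and $|\lambda^\sigma|\asymp A^{-p}$ on $Y$. Take a lattice point at bounded distance from $\xi/\lambda$ and multiply it by $\lambda$.
\end{proof}

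\subsection{Attainable Exponents}

\begin{definition}
A \emph{path} is a sequence $(\alpha_n)_{n\in\ZZ}$ in $\OO$ such that
\[
\alpha_n=0\quad(n<-\Lambda),\qquad\alpha_n=\sum_{j=0}^{r-1}s_j\binom nj\quad(n\ge0)
\]
for some $\Lambda\ge0$ and $s\in\OO^r$. The least such $\Lambda$ is its \emph{length}, and $s$ is its \emph{end state}. Its \emph{cost} is
\[
\sum_{n\in\ZZ}|(\Delta^r\alpha)_n|_X+\sum_{n<0}|\alpha_n|_Y.
\]
Let $\mathbf b_0,\dots,\mathbf b_{r-1}$ be the standard basis of $\OO^r$. A number $g\ge1$ is \emph{attainable at level $j$} if, for all $A\ge1$ and $\omega\in\OO$ with $|\omega|_X\le A$, some path with end state $\omega\mathbf b_j$ has length $O(A)$ and cost $O(A^{1/g})$.
\end{definition}

When paths are added, the end states add, the cost is subadditive, and the length is at most the largest of the lengths. Each state $s$ has a path of length $0$ and cost $O(\max_j|s_j|_X)$. Hence $1$ is attainable at every level.

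The next lemma keeps the $Y$ coordinates of a polynomial small by occasional corrections of lower degree.

\begin{lemma}\label{coast}
Let $0\le l\le r-1$. Suppose $g_j$ is attainable at level $j$ for each $j<l$, and define $e_0,\dots,e_l$ by \eqref{sys_e}. Let $0<\mu\le1$, $A=\mu^{-e_l/p}$, and $N\in\NN$, and let $\omega\in\OO$ satisfy $|\omega|_Y\lesssim A^{-p}$. Then there is a sequence $\chi$ in $\OO$, vanishing for $n<-O(A)$, such that
\begin{equation}\label{coast_cost}
\sum_{n\in\ZZ}|(\Delta^r\chi)_n|_X+\sum_{n<0}|\chi_n|_Y+\sum_{0\le n<N}\Big|\chi_n+\omega\binom nl\Big|_Y\lesssim\mu N.
\end{equation}
Moreover, for $n\ge0$,
\begin{equation}\label{coast_end}
\chi_{N+n}=\sum_{j<l}c_j\binom nj,\qquad c_j\in\OO,\quad|c_j|_X\lesssim\mu^{1/p}AN^{l-j}.
\end{equation}
\end{lemma}

\begin{proof}
For $j<l$, put $A_j=\mu^{-e_j/p}$ and $\ell_j=\lceil\mu^{e_j-e_{j+1}}\rceil$. By \eqref{sys_e},
\begin{equation}\label{spacing}
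A_j^{1/g_j}\le\mu\ell_j,\qquad A_j\le\mu^{1/p}A.
\end{equation}
Set $s_l(n)=\omega$ for all $n\ge0$. For $j<l$, set $s_j(0)=0$ and
\[
s_j(n)=s_j(n-1)+s_{j+1}(n-1)+\kappa_j(n),\qquad1\le n\le N.
\]
Here $\kappa_j(n)=0$ unless $\ell_j\mid n$. If $\ell_j\mid n$, Lemma \ref{round} lets us choose $\kappa_j(n)\in\OO$ so that $|\kappa_j(n)|_X\lesssim A_j$ and $|s_j(n)|_Y\lesssim\mu^{e_j}$.

We have $|s_l(n)|_Y\lesssim\mu^{e_l}$ and $\ell_j\mu^{e_{j+1}}\le2\mu^{e_j}$. Downward induction on $j$ therefore gives $|s_j(n)|_Y\lesssim\mu^{e_j}$ at all times $0\le n\le N$. In particular, $|s_0(n)|_Y\lesssim\mu$.

For each nonzero $\kappa_j(t)$, take a path $\alpha^{t,j}$ with end state $\kappa_j(t)\mathbf b_j$, length $O(A_j)$, and cost $O(A_j^{1/g_j})$. Let $\chi=\sum_{t,j}Z^t\alpha^{t,j}$. There are at most $N/\ell_j$ paths at level $j$, so their total cost is $O(\mu N)$ by \eqref{spacing}. This bounds the first two sums in \eqref{coast_cost}. For $0\le n<N$, Pascal's rule gives
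\[
\chi_n+\omega\binom nl=s_0(n)+\sum_{t>n}\sum_j\alpha^{t,j}_{n-t}.
\]
The terms of the double sum have negative indices and are counted in the costs of the paths. This proves \eqref{coast_cost}. Finally, \eqref{coast_end} holds with
\[
c_j=\sum_{t=1}^N\sum_{j'=j}^{l-1}\binom{N-t}{j'-j}\kappa_{j'}(t),
\]
and the bound on $c_j$ follows from \eqref{spacing}.
\end{proof}

\subsection{Improving the Exponents}
A polynomial of degree $l$ that runs for a long time acquires a large coefficient of degree $l-1$. This makes large states at level $l-1$ cheap.

\begin{lemma}\label{boot}
Let $1\le l\le r-1$. Suppose $g_j$ is attainable at level $j$ for each $j\le l$, and define $e_l$ by \eqref{sys_e}. Then $g_l+1+pg_l/e_l$ is attainable at level $l-1$.
\end{lemma}

\begin{proof}
For $C\ge1$, put $A=C^{g_l}$, $\mu=A^{-p/e_l}$, and $N=C/\mu$. Then $AN=C^g$, where $g=g_l+1+pg_l/e_l$. Consider the box
\[
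\mathcal B_C=\{s\in\OO^r:\ |s_j|_X\le AN^{l-j}\text{ for }j\le l,\quad s_j=0\text{ for }j>l\}.
\]
We claim that for large $C$ and each $s\in\mathcal B_C$, some path of cost $O(C)$ and length $O(C^g)$ has an end state $s'$ with $s-s'\in\mathcal B_{C/2}$.

Inverting a fixed Vandermonde matrix, we find $\xi_1,\dots,\xi_{l+1}\in\CC^X$ of size $O(A)$ such that, in the $X$ coordinates,
\[
\sum_{a=1}^{l+1}\frac{a^{l-j}}{(l-j)!}\,\xi_a=\frac{s_j}{N^{l-j}},\qquad0\le j\le l.
\]
Let $\eta>0$ be a small constant. By Lemma \ref{round}, there are $\omega_a\in\OO$ with $|\omega_a-\xi_a|_X\le\eta A$ and $|\omega_a|_Y=O_\eta(A^{-p})$. Take a path with end state $\omega_a\mathbf b_l$, length $O(A)$, and cost $O(C)$. Add the sequence $\chi$ of Lemma \ref{coast} for the duration $N_a=\lceil aN\rceil$, and move the origin to the index $N_a$. The result is a path of length $O_\eta(A+N)$ and cost $O_\eta(C+\mu N)=O_\eta(C)$. The $j$-th entry of its end state is $\binom{N_a}{l-j}\omega_a+c_j$ for $j\le l$, with $c_l=0$, and it is zero for $j>l$.

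Let $s'$ be the end state of the sum of these $l+1$ paths. By \eqref{coast_end},
\[
|s_j-s'_j|_X\le AN^{l-j}\big(O(\eta)+O_\eta(N^{-1}+\mu^{1/p})\big).
\]
Each bound $AN^{l-j}$ is a fixed power of $C$. Choosing $\eta$ small and then $C$ large proves the claim.

Apply the claim with $C,C/2,C/4,\dots$ until the parameter is bounded, and use a path of length $0$ for the remainder. The costs form a geometric series. Thus every $s\in\mathcal B_C$ is the end state of a path of cost $O(C)$ and length $O(C^g)$. The box contains $\omega\mathbf b_{l-1}$ whenever $|\omega|_X\le C^g$, so $g$ is attainable.
\end{proof}

\begin{proposition}\label{attain}
There are vectors $g$ arbitrarily close to $g^*(p)$ such that $g_j$ is attainable at level $j$ for every $j$.
\end{proposition}

\begin{proof}
Given $g$, define $e$ by \eqref{sys_e}, and then define $g^+$ by $g^+_{r-1}=1$ and $g^+_{l-1}=g_l+1+pg_l/e_l$. By Lemma \ref{boot}, the map $g\mapsto g^+$ preserves attainability. It also preserves the coordinatewise order, because $e$ decreases as $g$ increases. Its iterates from $(1,\dots,1)$ therefore increase. They are bounded, since $g^+_{l-1}\le(1+p)g_l+1$. Their limit solves the system, so it is $g^*(p)$ by Lemma \ref{system}.
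\end{proof}

\section{Decimation at an Arbitrary Carrier}\label{sec_upper}

\subsection{Integer Approximation of the Integrator}
We look for an integer filter that acts like a small multiple of $H^{-1}$, up to a short delay.

\begin{proposition}\label{filter}
Fix $\varepsilon>0$. For all large $m$, there are $h\in\ZI^m$, an index $n_0=o(m)$, and $\omega\in\CC$ with $1\le|\omega|\le m^{\tau+\varepsilon}$ such that
\[
\|Hh-\omega\one_{n_0}\|_1=o(|\omega|).
\]
\end{proposition}

\begin{proof}
If $\beta^4=1$, take $h=H^{-1}\one_0$ and $\omega=1$. If $\beta$ is not a root of unity, take $\omega=m\log m$ and round each entry of $\omega H^{-1}\one_0$ to $\ZI$. The error is then at most $2^rm$.

In the remaining case, use Section \ref{paths} with $X=\{\mathrm{id}\}$, so that $p=1/(d-1)$. Take an attainable vector $g$, define $e$ by \eqref{sys_e}, and put $\theta=e_{r-1}/p$. By Proposition \ref{attain} and \eqref{symmetry}, we can make $\theta$ arbitrarily close to $(d-1)\,g_0^*(d-1)$. We may thus assume $\theta/(1+\theta)<\tau+\varepsilon$.

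Let $\mu=m^{-1/(1+\theta)}$, so that
\[
A=\mu^{-e_{r-1}/p}=\mu m=m^{\theta/(1+\theta)}.
\]
By Lemma \ref{round}, there is $\omega_0\in\OO$ with $\omega_0=A\log m+O(A)$ and $|\omega_0|_Y\lesssim A^{-p}$. Apply Lemma \ref{coast} to $\omega_0$ with $l=r-1$ and $N=m$. Let $\alpha_n=\chi_n$ for $n<0$ and $\alpha_n=\chi_n+\omega_0\binom n{r-1}$ for $n\ge0$. Then
\[
\|\Delta^r\alpha-\omega_0\one_{r-1}\|_1+\sum_{n<m}|\alpha_n|_Y\lesssim A.
\]
Choose $0\le n_1\lesssim A$ so that $\alpha_n=0$ for $n<-n_1$, and define
\[
h_n=\sum_{\sigma\in\Gamma}(\beta^n\alpha_{n-n_1})^\sigma\in\ZI,\qquad0\le n<m.
\]
The term $\sigma=\mathrm{id}$ contributes $\beta^n(\Delta^r\alpha)_{n-n_1}$ to $(Hh)_n$. The other terms have $\ell^1$ norm $O(A)$, before and after $H$ is applied. The proposition follows with $n_0=n_1+r-1$ and $\omega=\beta^{n_0}\omega_0$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
Consider the entire functions
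\[
F_x(t)=\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}f_x(s)\,ds.
\]
The assumptions on $\Omega$ and $\phi_0$ make the linear map $x\mapsto F_x$ injective. Choose a basis $x_1,\dots,x_k$ such that $F_{x_j}(t)=t^{a_j}+O(t^{a_j+1})$ with $a_1<\dots<a_k$. As $\vartheta\to0$,
\[
\det\big(F_{x_j}(l\vartheta)\big)_{l,j}=\vartheta^{a_1+\dots+a_k}\big(\det(l^{a_j})_{l,j}+O(\vartheta)\big).
\]
The generalized Vandermonde determinant on the right is nonzero. We can therefore fix $\vartheta\in(0,1/k)$ and $c>0$ such that $\|(F_x(l\vartheta))_{l=1}^k\|_2\ge c\|x\|_2$ for all $x$.

By comparison with a Riemann sum, uniformly in $n$ and in unit vectors $x$,
\[
(H^{-1}\Phi x)_n=\beta^n\sum_{j=0}^n\binom{n-j+r-1}{r-1}f_x(j/m)=\beta^nm^r\big(F_x(n/m)+o(1)\big).
\]
Take $h$ from Proposition \ref{filter}. Since $h*y=(Hh)*H^{-1}y$, we obtain
\[
(V\Phi x)_l=\omega\beta^{l\rho-n_0}m^r\big(F_x(l\vartheta)+o(1)\big).
\]
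Thus $\|V\Phi x\|_2\ge\frac c2|\omega|m^r\|x\|_2$ for large $m$, which proves (a).

For large $m$ we also have $\|Hh\|_1\le2|\omega|$. Hence
\[
\|x-(V\Phi)^{-1}Vq\|_2=\|(V\Phi)^{-1}VHu\|_2\le\frac{2}{c|\omega|m^r}\cdot2\sqrt k\,|\omega|\,\|u\|_\infty.
\]
This is (b), with $C_0=4\sqrt k/c$.

Finally, $\|h\|_1\le2|\omega|m^r$. For $q\in\mathscr A^m$, each of the $2k$ real coordinates of $Vq$ lies in $\frac\delta2\ZZ$ and has modulus at most $2\sqrt2L\delta|\omega|m^r$. It takes at most $8\sqrt2L|\omega|m^r+1\le13L|\omega|m^r$ values, which proves (c).\qed

\section{Sparse Quantization of Small Signals}\label{sec_sparse}

Suppose $\tau>0$. The lower bound rests on the fact that integer vectors can then represent signals far below the resolution $m^{-r}$, with an auxiliary variable that is small at most indices. All constants in this section depend only on $r,\beta,\varepsilon$.

\begin{proposition}\label{sparse}
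Let $0<\varepsilon<\tau$. There are $K>0$ and $\gamma\in(0,1)$ such that for all large $m$, some $T\in[m^{\tau-\varepsilon},m]$ has the following property. For every $y\in\CC^m$ with $\|y\|_\infty\le1$, there is $v\in\ZI^m$ such that
\[
v-\frac{y}{Tm^r}=Hw,\qquad\|w\|_\infty\le K,\qquad\|w\|_1\le\frac{Km^{1-\gamma}}T.
\]
\end{proposition}

We shall assemble $v$ from translates of a single pulse.

\begin{lemma}[Pulses]\label{pulse}
Let $0<\varepsilon<\tau$. There are $\gamma>0$ and $\nu\in\{1,r\}$ such that for all large $m$, there are $v\in\ZI^m$ and $\omega\in\CC$ with $|\omega|\asymp m^{-\tau+\varepsilon}$ and
\[
H^{-1}v=\omega m^{1-\nu}\Delta_\beta^{-\nu}\one_0+w,
\]
where
\begin{equation}\label{pulse_bounds}
\|w\|_\infty\lesssim1,\qquad\|w\|_1\lesssim|\omega|m^{1-\gamma},\qquad|w_n|\lesssim|\omega|\ \text{ for }n\ge m^{1-\gamma}.
\end{equation}
\end{lemma}

These bounds remain true when $\gamma$ is decreased. The two kinds of carriers need different proofs.

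\subsection{Pulses at Roots of Unity}
Use Section \ref{paths} with $Y=\{\mathrm{id}\}$, so that $p=d-1$. We first show that the cost of a path can be made bounded at each index.

\begin{lemma}\label{trunc}
Let $1\le C\le A$. Let $\alpha$ be a path of length $O(A)$ and cost $O(C)$ with end state $\omega_0\mathbf b_0$, where $|\omega_0|\lesssim1$. Put $S_n=\omega_0$ for $n\ge0$ and $S_n=0$ otherwise. There is a sequence $\tilde\alpha$ in $\OO$, equal to $S$ for $|n|>O(A)$, such that the numbers
\[
|(\Delta^r\tilde\alpha)_n|_X+|\tilde\alpha_n-S_n|_Y
\]
are $O(1)$ and have sum $O(C)$.
\end{lemma}

\begin{proof}
Regard $f=\Delta^r\alpha$ as a finitely supported $\CC^X$-valued sequence. Take the maximal dyadic intervals $I\subset\ZZ$ on which the average of $|f|_X$ exceeds $1$. These averages are at most $2$, the total length of the intervals is $O(C)$, and $|f|_X\le1$ outside them.

On each $I$, replace $f$ by its orthogonal projection onto the polynomials of degree less than $r$, and call the resulting sequence $f'$. Such polynomials satisfy $\max_I|P|^2\lesssim|I|^{-1}\sum_I|P|^2$, so the projection has kernel $O(1/|I|)$. Hence $f'$ is bounded and has $\ell^1$ norm $O(C)$. On each $I$, the moments of $f-f'$ of order less than $r$ vanish. Therefore $f-f'=\Delta^r\xi$ with $\xi$ supported on the union of the intervals.

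Let $E$ be this union together with $\{n<0:|\alpha_n|_Y>1\}$. It has $O(C)$ elements, all of size $O(A)$. For $n\notin E$, put $\tilde\alpha_n=\alpha_n$. For $n\in E$, use Lemma \ref{round} to choose $\tilde\alpha_n$ with
\[
|\tilde\alpha_n-(\alpha_n-\xi_n)|_X\lesssim1,\qquad|\tilde\alpha_n|_Y\lesssim1.
\]
In the $X$ coordinates, $\Delta^r\tilde\alpha-f'$ is the $r$-th difference of a bounded sequence supported on $E$. In the $Y$ coordinate, $\tilde\alpha-S$ is bounded, and its sum of moduli outside $E$ is at most the cost of $\alpha$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pulse} for roots of unity]
We have $1+1/(pg_0^*(p))=1/\tau$. By Proposition \ref{attain}, some $g$ attainable at level $0$ satisfies
\begin{equation}\label{slack}
(\tau-\varepsilon)\Big(1+\frac1{pg}\Big)<1.
\end{equation}
Let $A=m^{(\tau-\varepsilon)/p}$ and $C=A^{1/g}$. As in the proof of Lemma \ref{round}, choose a unit $\omega_0$ with $|\omega_0|_X\lesssim A$ and $|\omega_0|\asymp A^{-p}$. Take a path to $\omega_0\mathbf b_0$ of length $O(A)$ and cost $O(C)$, and apply Lemma \ref{trunc}. Choose $0\le n_1\lesssim A$ so that $\tilde\alpha_n=0$ for $n<-n_1$.

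Let $P(z)=\prod_{\sigma\in\Gamma}(1-\beta^\sigma z)\in\ZI[z]$ and $Q(z)=P(z)/(1-\beta z)$. Put $a_n=\beta^n\tilde\alpha_{n-n_1}$ and
\[
v=P(Z)^r\sum_{\sigma\in\Gamma}a^\sigma\in\ZI^m,\qquad\text{so that}\qquad H^{-1}v=\sum_{\sigma\in\Gamma}Q(Z)^ra^\sigma.
\]
For $\sigma\ne\mathrm{id}$, the operator $Q(Z)^r$ contains the factor $(I-\beta^\sigma Z)^r$, which sends $a^\sigma$ to the sequence $(\beta^n(\Delta^r\tilde\alpha)_{n-n_1})^\sigma$. These terms are bounded, have $\ell^1$ norm $O(C)$, and vanish beyond an index $O(A)$.

The sequence $(a_n-\omega_0\beta^n)_{n\ge0}$ has the same three properties, because $n_1|\omega_0|\lesssim A^{1-p}\le1$. Also, $Q(Z)^r$ multiplies $(\beta^n)_{n\ge0}$ by $Q(\bar\beta)^r\ne0$, except at the first $r(d-1)$ indices. Thus
\[
(H^{-1}v)_n=\omega\beta^n+w_n,\qquad\omega=\omega_0Q(\bar\beta)^r,
\]
where $w$ has these three properties too. Now $|\omega|\asymp m^{-\tau+\varepsilon}$ and $A\le m^{\tau-\varepsilon}$. By \eqref{slack}, $C/|\omega|\lesssim m^{1-\gamma}$ for small $\gamma>0$. This proves \eqref{pulse_bounds} with $\nu=1$.
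\end{proof}

\subsection{Pulses at the Other Carriers}

\begin{lemma}\label{small_poly}
For each $W\ge1$, there is a finite set $\mathcal Z$ of roots of unity with the following property. If $|\xi|=1$ and $\xi\notin\mathcal Z$, then for some $D\ge2$ there is a polynomial $Q$ of degree less than $D$, with coefficients in $\{0,\pm1\}$, such that
\[
0<|Q(\xi)|<(2D)^{-W}.
\]
\end{lemma}

\begin{proof}
Let $n(D)$ be the number of distinct sums $\sum_{0\le b<D}c_b\xi^b$ with $c_b\in\{0,1\}$. They lie in a disc of radius $D$, so two distinct ones are within $O(D/\sqrt{n(D)})$ of each other. It suffices to show that $n(D)/D^{2W+2}\to\infty$.

If $\xi$ is transcendental, then $n(D)=2^D$. If $\xi$ is algebraic but not a root of unity, Kronecker's theorem gives an absolute value on $\QQ(\xi)$, possibly non-archimedean, in which $\xi$ exceeds $1$. Some power $\xi^s$ has absolute value at least $2$ there. The sums $\sum c_b\xi^{sb}$ are then distinct, so $n(D)\ge2^{\lfloor D/s\rfloor}$. If $\xi$ has order $s$, then $n(D)\ge\lfloor D/s\rfloor^{\varphi(s)}$, since $1,\xi,\dots,\xi^{\varphi(s)-1}$ are independent over $\QQ$. We take for $\mathcal Z$ the roots of unity with $\varphi(s)\le2W+2$.
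\end{proof}

\begin{proof}[Proof of Lemma \ref{pulse} when $\beta$ is not a root of unity]
Here $\tau=1$. Let $\zeta=\bar\beta$ and $W=2r/\varepsilon$. The finite sets $\mathcal Z$ and $\zeta\mathcal Z$ are disjoint, so $\mathcal Z$ has an open neighborhood $\mathcal N$ in the circle with $\mathcal N\cap\zeta\mathcal N=\emptyset$. For each integer $a$, one of $\zeta^a,\zeta^{a+1}$ lies outside $\mathcal N$. By compactness, finitely many pairs $(D,Q)$ from Lemma \ref{small_poly} serve all $\xi\notin\mathcal N$, with $|Q(\xi)|\gtrsim1$.

We may therefore choose $a_1\in\{1,2\}$, pairs $(D_j,Q_j)$ from this finite list, and $a_{j+1}\in\{D_ja_j,D_ja_j+1\}$ such that
\[
1\lesssim|Q_j(\zeta^{a_j})|<(2D_j)^{-W}.
\]
Let $P_j(z)=\prod_{l\le j}Q_l(z^{a_l})$ and $\pi_j=|P_j(\zeta)|$. With constants independent of $j$,
\begin{equation}\label{product}
\deg P_j<a_{j+1}\le2\pi_j^{-1/W},\qquad\pi_j\lesssim\pi_{j+1}\le\pi_j/2.
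\end{equation}
For some constant $K$ and all $s<r$, the $s$-th derivative of $Q_l(z^{a_l})$ at $\zeta$ has modulus at most $(Ka_l)^s|Q_l(\zeta^{a_l})|$. Since $\sum_{l\le j}a_l\le a_{j+1}$, Leibniz's rule gives $|P_j^{(s)}(\zeta)|\lesssim a_{j+1}^s\pi_j$. Hence
\[
P_j(z)=\sum_{s<r}c_s(1-\beta z)^s+(1-\beta z)^rR(z),
\]
where $c_0=P_j(\zeta)$, $|c_s|\lesssim a_{j+1}^s\pi_j$, and $\deg R<a_{j+1}$. The Taylor coefficients $u_n^j$ of $P_j(z)/(1-\beta z)^r$ thus satisfy
\begin{equation}\label{tail}
u_n^j=\beta^n\sum_{s<r}c_s\binom{n+r-s-1}{r-s-1}=O(\pi_jn^{r-1})\qquad(n\ge a_{j+1}).
\end{equation}

Next we bound $M_j=\max\{|u_n^j|:n<a_{j+1}\}$. The sequence $u^{j+1}$ is a signed sum of boundedly many translates of $u^j$ by distinct multiples of $a_{j+1}$. At an index $n<a_{j+2}$, at most one translate is evaluated in $[0,a_{j+1})$, and \eqref{tail} bounds the others. By \eqref{product},
\[
M_{j+1}\le M_j+O(\pi_ja_{j+1}^{r-1})\le M_j+O(\pi_j^{1/2}).
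\]
The increments are summable, so $M_j\lesssim1$.

Given $m$, choose $j$ with $\pi_j\asymp m^{-r+\varepsilon}$, which is possible by \eqref{product}. Then $a=a_{j+1}\lesssim m^{\varepsilon/2}$. Let $v$ be the coefficient vector of $P_j$, and put $\nu=r$ and $\omega=m^{r-1}P_j(\zeta)$. The main term in the lemma is the term $s=0$ of \eqref{tail}, and its modulus is at most $|\omega|$ at every index. Therefore $|w_n|\lesssim1$ for $n<a$, and $|w_n|\lesssim|\omega|a/m$ for $a\le n<m$. In particular $\|w\|_1\lesssim m^{\varepsilon/2}$. As $|\omega|\asymp m^{-1+\varepsilon}$, the bounds \eqref{pulse_bounds} hold with $\gamma=\varepsilon/2$.
\end{proof}

\subsection{Proof of Proposition \ref{sparse}}
Apply Lemma \ref{pulse} with $\varepsilon/2$, and call the resulting vectors $v^0,w^0$. Write the exponent in \eqref{pulse_bounds} as $2\gamma$, where we may assume $\gamma\le\varepsilon/4$. Put $M=m^\gamma$ and $T=1/(M|\omega|)$. Then $m^{\tau-\varepsilon}\le T\le m$ for large $m$. The vector
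\[
y'=\frac{|\omega|}{\omega}Mm^{\nu-r-1}\Delta_\beta^{\nu-r}y
\]
satisfies $\|y'\|_\infty\le M/m$. We quantize it by $u_n=\beta u_{n-1}+y'_n-c_n$. Here $c_n$ is a Gaussian integer nearest to $\beta u_{n-1}+y_n'$ if $\lfloor m/M\rfloor$ divides $n$, and $c_n=0$ otherwise. Then $\|u\|_\infty\le2$, $\|c\|_\infty\le3$, and $c$ has $O(M)$ nonzero entries.

Let $v=c*v^0$. Since $c=y'-\Delta_\beta u$,
\[
H^{-1}v=\frac{H^{-1}y}{Tm^r}+w,\qquad w=c*w^0-\omega m^{1-\nu}\Delta_\beta^{1-\nu}u.
\]
The last term has entries of modulus at most $2|\omega|$. Hence
\[
\|w\|_1\lesssim M|\omega|m^{1-2\gamma}+|\omega|m\lesssim m^{1-\gamma}/T.
\]
The nonzero entries of $c$ are more than $m^{1-2\gamma}$ apart. In each entry of $c*w^0$, all terms but one are therefore $O(|\omega|)$. This gives $\|w\|_\infty\lesssim1+M|\omega|\lesssim1$.\qed

\section{Optimality among Additive Encoders}\label{sec_lower}

We now prove Theorem \ref{lower}. Dividing $x$, $q$, and $u$ by $\delta$, we may assume that $\delta=1$ and that the signals range over a ball of fixed radius $R$. Write the error bound as $Bm^{-r}$ with $1\le B=m^{o(1)}$, and let $N=2^{\mathscr R}$ be the number of codes.

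The decoded points form a $Bm^{-r}$-net of the ball, so $N\gtrsim(m^r/B)^{2k}$. This settles the case $\tau=0$. From now on we may assume $0<\varepsilon<\tau$. We may also assume
\begin{equation}\label{apriori}
N\le m^{2k(r+1)},
\end{equation}
since otherwise there is nothing to prove. Take $K,\gamma,T$ from Proposition \ref{sparse} with $\varepsilon/2$. For the $s$-th column $y^s$ of $\Phi$, it gives $v^s\in\ZI^m$ and $w^s$ with
\[
H^{-1}v^s=F^s/T+w^s,\qquad F^s=m^{-r}H^{-1}y^s.
\]
We shall show that the encoder is forced to distinguish signals at the scale $1/(Tm^r)$, although the decoder is only asked for the scale $Bm^{-r}$.

\subsection{Stable Perturbations}
Put $\eta=m^{-\gamma/8}$, $t=\lfloor T/\eta\rfloor$, and
\[
U_0=1+4k+6kK/\gamma.
\]

\begin{lemma}\label{shifts}
For large $m$, there are shifts $b_1,\dots,b_t$ with the following property. Let $c_{s,l}\in\ZI$ satisfy $|c_{s,l}|\le2$, and put
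\[
v(c)=\sum_{s=1}^k\sum_{l=1}^tc_{s,l}Z^{b_l}v^s,\qquad a_s=\sum_{l=1}^tc_{s,l}.
\]
Suppose $\|x\|_2\le R/2$, the pair $(x,q)$ is $1$-stable, and $\|a\|_2\le4BT$. Then $\big(x+a/(Tm^r),\,q+v(c)\big)$ is $U$-stable.
\end{lemma}

\begin{proof}
Let $I$ be the set of integers $0\le b\le\eta m$ with $|\beta^b-1|\le\eta$. Divide the circle into $O(1/\eta)$ arcs of length at most $\eta$. One arc contains $\beta^b$ for $\gtrsim\eta^2m$ integers $b\in[0,\eta m]$. Subtracting the least of these shows that $|I|\gtrsim\eta^2m$. Since $\|F^s\|_\infty\le1$ and $\|\Delta_\beta F^s\|_\infty\le1/m$, each $b\in I$ satisfies
\begin{equation}\label{lipschitz}
\|Z^bF^s-F^s\|_\infty\le\|(\beta Z)^bF^s-F^s\|_\infty+\eta\le2\eta.
\end{equation}

Choose $b_1,\dots,b_t$ independently and uniformly from $I$. Let $W_n=\sum_s|w_n^s|\le kK$ and $\lambda=\gamma\ln m/(2kK)$. By convexity, $e^{\lambda W_n}\le1+m^{\gamma/2}W_n/(kK)$. Since $\|W\|_1\le kKm^{1-\gamma}/T$, we have for each $n$
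\[
\mathbb E\exp\Big(\lambda\sum_lW_{n-b_l}\Big)\le\Big(1+\frac{m^{1-\gamma/2}}{T|I|}\Big)^t\le\exp\big(O(m^{-\gamma/8})\big)\le2.
\]
Summing over $0\le n<m$, we find a choice of shifts for which
\[
\max_n\sum_lW_{n-b_l}\le\frac{\ln(2m)}\lambda\le\frac{3kK}\gamma.
\]
Now
\[
H^{-1}\Big(v(c)-\frac{\Phi a}{Tm^r}\Big)=\sum_{s,l}c_{s,l}\Big(Z^{b_l}w^s+\frac{Z^{b_l}F^s-F^s}T\Big).
\]
By \eqref{lipschitz}, the entries of this vector have modulus at most $6kK/\gamma+4k=U_0-1$. The new signal lies in the ball for large $m$. The new stream lies in $\mathscr A^m$ because the alphabet does not overload.
\end{proof}

\subsection{Spreading a Large Multiple}
A large multiple of one translate of $v^s$ is not a stable perturbation. The next lemma shows that, for a suitable translate, it has the same image under $V$ as one.

\begin{lemma}\label{spread}
For large $m$, there is a homomorphism $\psi:\ZI^k\to G$ with the following property. If $\|x\|_2\le R/2$, the pair $(x,q)$ is $1$-stable, and $\|a\|_2\le4BT$, then $Vq+\psi(a)$ is a code of $x+a/(Tm^r)$.
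\end{lemma}

\begin{proof}
Fix $s$. For $1\le l\le t$, define the homomorphism
\[
\psi_l:\ZI\to G\times\ZI,\qquad\psi_l(c)=\big(V(cZ^{b_l}v^s),\,c\big).
\]
Let $\Sigma_0=\{0\}$ and $\Sigma_l=\Sigma_{l-1}+\psi_l(\{0,1,\imath,1+\imath\})$.

Two elements of $\Sigma_t$ with the same second coordinate differ by $(Vv(c),0)$, where $c$ is as in Lemma \ref{shifts} with $a=0$. If $q^0$ is the greedy stream of the zero signal, then $Vq^0+Vv(c)$ is a code. Each second coordinate therefore occurs at most $N$ times, and $|\Sigma_t|\le(t+1)^2N\le m^{O(1)}$ by \eqref{apriori}. It follows that some $l=l(s)$ satisfies
\[
|\Sigma_l|\le\Big(1+O\Big(\frac{\log m}t\Big)\Big)|\Sigma_{l-1}|.
\]

Let $\Sigma=\Sigma_{l-1}$ and $f(z)=|(\Sigma+z)\setminus\Sigma|$. This is half the size of the symmetric difference of $\Sigma+z$ and $\Sigma$, so $f$ is symmetric and subadditive. Both $f(\psi_l(1))$ and $f(\psi_l(\imath))$ are at most $|\Sigma_l|-|\Sigma|$. For $a_s\in\ZI$ with $|a_s|\le4BT$, we obtain
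\[
f(\psi_l(a_s))\lesssim\frac{BT\log m}t|\Sigma|\lesssim B\eta\log m\,|\Sigma|=o(|\Sigma|).
\]
Hence $\Sigma+\psi_l(a_s)$ meets $\Sigma$, that is, $\psi_l(a_s)\in\Sigma-\Sigma$. Reading off the two coordinates, we find $c_{s,j}\in\ZI$ with $|c_{s,j}|\le\sqrt2$ such that
\[
V(a_sZ^{b_{l(s)}}v^s)=V\Big(\sum_jc_{s,j}Z^{b_j}v^s\Big),\qquad\sum_jc_{s,j}=a_s.
\]
Define $\psi(a)=\sum_sV(a_sZ^{b_{l(s)}}v^s)$. For $\|a\|_2\le4BT$ we have $\psi(a)=Vv(c)$, and Lemma \ref{shifts} applies.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
We claim that $\psi(a)\ne0$ whenever $0<\|a\|_2\le2BT$. Otherwise, some integer multiple $a'$ of $a$ lies in the kernel of $\psi$ and satisfies $2BT<\|a'\|_2\le4BT$. By Lemma \ref{spread}, the signals $0$ and $a'/(Tm^r)$ then have a common code. They are more than $2Bm^{-r}$ apart, which contradicts the error bound.

Thus $\psi$ is injective on $\{a\in\ZI^k:\|a\|_2\le BT\}$. For each $x$ with $\|x\|_2\le R/2$, Lemma \ref{spread} now produces $\gtrsim(BT)^{2k}$ distinct codes. Each of them is decoded to a point within $2Bm^{-r}$ of $x$.

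Let $x$ range over a $5Bm^{-r}$-separated set of $\gtrsim(m^r/B)^{2k}$ points in the ball of radius $R/2$. The corresponding families of codes are disjoint, so
\[
N\gtrsim(Tm^r)^{2k}\ge m^{2k(r+\tau-\varepsilon/2)}.
\]
For large $m$, this gives $\mathscr R\ge2k(r+\tau-\varepsilon)\log m$.\qed

\appendix

\section{The System Defining the Excess}\label{app}

\begin{proof}[Proof of Lemma \ref{system}]
For $t\in(0,\infty)^r$, put
\[
e_j(t)=1+\sum_{l<j}(1+1/t_l),\qquad g_j(t)=1+\sum_{l>j}(1+t_l),\qquad\Psi_j(t)=\frac{pg_j(t)}{e_j(t)}.
\]
Through $t_j=pg_j/e_j$, the positive solutions of the system correspond to the fixed points of $\Psi$. Define $t^+_j=2pg_j(t^+)$ by downward recursion and $t^-_j=p/(2e_j(t^-))$ by upward recursion. Since $p/e_j\le\Psi_j\le pg_j$, the map $\Psi$ sends the box $\prod_j[t_j^-,t_j^+]$ into its interior. The same inequalities show by induction that every fixed point lies in this box.

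We use the coordinates $\ln t_j$. The Brouwer degree of $\mathrm{id}-\Psi$ on the box is $1$. It therefore suffices to show that $\det(I-J)>0$ at each fixed point, where $J$ is the Jacobian of $\Psi$. Its entries are
\[
J_{j,l}=\frac1{t_le_j}\quad(l<j),\qquad J_{j,j}=0,\qquad J_{j,l}=\frac{t_l}{g_j}\quad(l>j).
\]
At a fixed point, put
\[
c_j=\frac p{e_j}+\frac1{pg_j}=\frac{t_j}{g_j}+\frac1{t_je_j}.
\]
We have $t_l/t_{l+1}=(g_l/g_{l+1})(e_{l+1}/e_l)$. By \eqref{sys_e} and \eqref{sys_g},
\[
\frac{t_l}{t_{l+1}}\ge\frac{e_{l+1}+p}{e_l}\ge1+c_l,\qquad\frac{t_l}{t_{l+1}}\ge\frac{g_l+1/p}{g_{l+1}}\ge1+c_{l+1}.
\]
Hence $c_l/t_l\le1/t_{l+1}-1/t_l$ and $c_{l+1}t_{l+1}\le t_l-t_{l+1}$. Telescoping gives
\[
(Jc)_j\le\frac{1/t_j-1/t_0}{e_j}+\frac{t_j-t_{r-1}}{g_j}<c_j.
\]
The nonnegative matrix $J$ thus has spectral radius less than $1$, and $\det(I-J)>0$. This proves existence and uniqueness.

The substitution $(e_j,g_j,p)\mapsto(g_{r-1-j},e_{r-1-j},1/p)$ exchanges \eqref{sys_e} and \eqref{sys_g}. Uniqueness then gives \eqref{symmetry}.

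Finally, let $p=1$, $\theta=\pi/(2r+4)$, and $\kappa=\cot\theta$. Put
\[
e_j=\kappa\tan((j+1)\theta),\qquad g_j=\kappa\tan((r-j)\theta).
\]
Then $e_0=g_{r-1}=1$, and $e_{j+1}g_j=\kappa^2$ for $0\le j\le r-2$. The angles in $e_j$ and $g_j$ add up to $\pi/2-\theta$, so the addition formula for the tangent gives $e_jg_j+e_j+g_j=\kappa^2$. These identities imply \eqref{sys_e} and \eqref{sys_g}. Taking $j=0$ gives $2g_0+1=\kappa^2$, and so
\[
\frac{g_0}{1+g_0}=\frac{\kappa^2-1}{\kappa^2+1}=\cos2\theta=\cos\frac\pi{r+2}.\qedhere
\]
\end{proof}

\end{document}
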